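# Curvature Limits for Latent Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent stochastic differential equations are often given diagonal noise, so that they and their adjoints can be solved to strong order one without Lévy areas. We ask whether a larger latent state and a nonlinear decoder make up for this restriction. The answer depends on the curvature of the target diffusion's inverse covariance. We classify the covariances that can be reproduced exactly. If the curvature is negative at even one point, we prove that error $\varepsilon$ requires stiffness of order $1/\varepsilon$ in every latent dimension, and we construct models that attain this rate. Here stiffness combines the volume expansion of the backward flow with the size of the Milstein term. The rate can be improved if and only if the sectional curvature is everywhere a sum of squares.

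## 1 Introduction

Li et al. [12] train latent stochastic differential equations (SDEs) by solving an adjoint system backward in time. To use first-order solvers, they take the noise to be *diagonal*: coordinate $i$ has its own Brownian motion, with an amplitude that depends on no other coordinate. The noise fields then commute, and so do those of the adjoint.

This restriction looks harmless. The latent state can have many more coordinates than the data, and the drift and decoder are arbitrary. We ask whether it really is harmless: **which diffusions can a decoded SDE with commutative noise represent, and at what cost to the backward pass?**

For an invertible decoder, exact representation is the classical problem of finding a Lamperti transform [1]. We treat all smooth decoders and all latent dimensions, and we also determine the cost of approximation.

| Curvature of $a^{-1}$ | Exact covariance possible | Best error at stiffness $S$ |
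|---|---|---|
| Zero | yes | $o(1/S)$ |
| A sum of squares everywhere, not identically zero | no | $o(1/S)$ |
| Otherwise, e.g. negative somewhere | no | $\Theta(1/S)$ |

*Table 1: Commutative latent models for a target with smooth, bounded, uniformly elliptic covariance $a$.*

The starting observation is that an exact decoder gives a Riemannian submersion from Euclidean space, and such maps cannot lower curvature. Two obstacles separate this observation from a sharp rate.

First, an approximate decoder need only be accurate on average over the latent law, which may be concentrated near a thin curved set in very high dimension. Section 3 gives a curvature inequality that uses only such averages and whose constant does not depend on the dimension.

Second, the thickness of the latent law must be related to the dynamics. We control it by the mutual information between the end state and the Brownian path. This measures the dependence that makes the stochastic adjoint non-adapted.

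## 2 Background: Commutative Noise and Curvature

### 2.1 Latent Models

A *model* consists of a Stratonovich SDE in $\mathbb R^d$ on $[0,T]$ and a smooth decoder $\pi:\mathbb R^d\to\mathbb R^n$:
$$dZ_t=b(Z_t,t)\,dt+\sum_{i=1}^m\sigma_i(Z_t,t)\circ dW^{(i)}_t,\qquad X_t=\pi(Z_t).$$
The coefficients are smooth with bounded derivatives of all positive orders, and the $\sigma_i$ are bounded. The initial state is independent of $W$ and is *regular*: it has a finite second moment and a positive $C^1$ density that is bounded together with its gradient. Nondegenerate Gaussians are regular.

We regard each $\sigma_i$ as a first-order differential operator. The model is *commutative* if $\sigma_i\sigma_j=\sigma_j\sigma_i$ at each time. This includes diagonal and additive noise. The decoded covariance is
$$\hat a=\sum_i(\sigma_i\pi)(\sigma_i\pi)^\top,\qquad d\langle X\rangle_t=\hat a(Z_t,t)\,dt .$$

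### 2.2 The Backward Flow and Stiffness

The SDE generates a flow of diffeomorphisms. Its inverse $\Psi_{s,t}$ depends only on the increments of $W$ in $[s,t]$, and its spatial derivatives have locally bounded moments of all orders [10, Chapter 3]. Hence $Z_t$ has the positive $C^1$ density
$$p_t(z)=\mathbb E\big[p_0(\Psi_{0,t}(z))\det\nabla\Psi_{0,t}(z)\big].$$

Let $\mathcal I=I(Z_T;W)$ be the mutual information between the end state and the noise path, and let $h$ denote differential entropy. Changing variables conditionally on $W$ gives
$$\mathcal I=h(Z_T)-h(Z_0)+\mathbb E\log\det\nabla\Psi_{0,T}(Z_T),\tag{1}$$
with all terms finite. Apart from the change in entropy, $\mathcal I$ is the mean log-expansion of volume in the backward pass. Also set
$$\mathcal M=\mathbb E\int_0^T\Big(\sum_{i,j}|\sigma_i\sigma_j\pi|^2+\Big|\sum_i\sigma_i\sigma_i\pi\Big|^2\Big)(Z_t,t)\,dt .$$
This measures the mean square of the decoded Milstein term $\frac12\sum\sigma_i\sigma_j\pi\,\Delta W^{(i)}\Delta W^{(j)}$. We call $\mathcal S=\mathcal I+\mathcal M$ the *stiffness*. It does not depend on the choice of latent coordinates.

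### 2.3 The Geometry of a Covariance

A smooth positive definite covariance $a$ on an open set $\Omega\subseteq\mathbb R^n$ defines the Riemannian metric $g=a^{-1}$. Write $k_x(P,Q)=g(R(P,Q)Q,P)$ for its unnormalized sectional curvature. Tangent vectors are expressed in the orthonormal frame $a(x)^{1/2}$.

The curvature at $x$ is a *sum of squares* if
$$k_x(P,Q)=\sum_j\langle P,A_jQ\rangle^2$$
for finitely many skew-symmetric matrices $A_j$. Equivalently, $k_x$ is a positive semidefinite quadratic form in $P\wedge Q$. This is a closed condition, because $k_x$ determines the trace of that form. It is also known as *strongly nonnegative curvature*. It is equivalent to nonnegative sectional curvature for $n\le4$ and strictly stronger for $n\ge5$ (see [3]).

We measure covariance error by
$$\mathcal E=\mathbb E\int_0^T\mathbf 1_{\{X_t\in\Omega\}}\min\{1,|\hat a(Z_t,t)-a(X_t)|\}\,dt .$$

## 3 What Commutative Noise Can Represent

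### 3.1 Exact Representation

Given skew-symmetric $n\times n$ matrices $A_1,\dots,A_\ell$, define
$$G(v,w)=\exp\Big(\sum_jw_jA_j\Big)v,\qquad a_A(x)=I+\sum_j(A_jx)(A_jx)^\top,\tag{2}$$
for $v\in\mathbb R^n$ and $w\in\mathbb R^\ell$. If the matrices commute, then $DG\,DG^\top=a_A(G)$. So a Brownian motion viewed in a randomly rotating frame has covariance $a_A$. These are the only exact examples.

**Theorem 3.1.** *Let $\Omega=\mathbb R^n$. A commutative model with $\mathcal E=0$ exists if and only if $(\mathbb R^n,a^{-1})$ is isometric to $(\mathbb R^n,a_A^{-1})$ for some commuting skew-symmetric matrices $A_j$. If $a$ is bounded and uniformly elliptic, this holds if and only if $a^{-1}$ is flat.*

The proof in Appendix 8.2 reduces the statement to a classification theorem of Gromoll and Walschap.

### 3.2 Approximate Representation

Our main result is the following lower bound.

**Theorem 3.2.** *Let $B\subset\Omega$ be a closed ball at no point of which the curvature is a sum of squares. There is $C=C(a,\Omega,B)$ such that every commutative model of finite stiffness satisfies*
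$$\tau^2\le C\,\mathcal E\,(T+\mathcal S),\qquad\text{where }\ \tau=\mathbb E\int_0^T\mathbf 1_{\{X_t\in B\}}\,dt .$$

Such a ball exists around any point with a negatively curved plane. The constant does not depend on $d$, $m$, the latent coefficients or the decoder.

The theorem rests on a static inequality. For smooth $F:\mathbb R^m\to\mathbb R^n$, put
$$e=\mathbf 1_{\{F\in\Omega\}}\min\{1,|DF\,DF^\top-a(F)|\}.$$

**Proposition 3.3 (Dimension-free curvature inequality).** *For $B$ as above there is $C=C(a,\Omega,B)$ with the following property. For every $m$, every probability measure $\mu$ on $\mathbb R^m$ with positive $C^1$ density $p$, every smooth $F$ and every $r>0$,*
$$\mu(F\in B)\le C\int\Big[r^{-2}e+r^2\big(1+|\nabla\log p|^2+|D^2F|^2+|\Delta F|^2\big)\Big]d\mu .$$

The proof in Appendix 8.4 lifts geodesic triangles of size $r$ to $\mathbb R^m$. If the integral is small, the gap left by a lifted triangle is asymptotically bilinear in two of its sides, and its squared length is one third of the curvature. This forces the curvature to be a sum of squares. Appendix 8.5 deduces Theorem 3.2.

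### 3.3 Consequence for the Stochastic Adjoint

Combining Theorem 3.2 with (1) gives the following.

**Corollary 3.4.** *In the setting of Theorem 3.2, if $\mathcal E>0$ then*
$$\mathbb E\log\det\nabla\Psi_{0,T}(Z_T)\ \ge\ \frac{\tau^2}{C\mathcal E}-T-\mathcal M-\big(h(Z_T)-h(Z_0)\big).$$

The entropy difference is at most $d\log\lambda$ if $Z_0$ is Gaussian with covariance at least $I/\lambda$ and $\mathbb E|Z_T|^2\le\lambda d$. So when $d$, $\lambda$, $\mathcal M$ and $1/\tau$ stay bounded, the backward flow expands volume by a factor of at least $\exp(c/\mathcal E)$, in geometric mean, as $\mathcal E\to0$. Fitting the covariance more accurately then makes the reconstruction of the forward path exponentially ill-conditioned.

## 4 Moving-Chart Models

Consider a target
$$dY_t=\beta(Y_t)\,dt+a(Y_t)^{1/2}d\bar W_t$$
in $\mathbb R^n$. Assume that $Y_0$ is regular, that $a$ is uniformly elliptic, and that $a$ and $\beta$ are bounded with all their derivatives. Define
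$$\operatorname{dist}(X,Y)^2=\inf\ \mathbb E\Big[\sup_{t\le T}|X_t-Y_t|^2+\operatorname{tr}\langle X-Y\rangle_T\Big].$$
The infimum is over realizations of both SDEs in a common filtration, so this is an adapted Wasserstein-type distance. Let $\delta(S)$ be the infimum of $\operatorname{dist}(X,Y)$ over commutative models of any dimension with $\mathcal S\le S$.

**Theorem 4.1.** *As $S\to\infty$:*

*(a) $\delta(S)=O(1/S)$, and additive noise with $d=2n$ suffices.*

*(b) If the curvature is a sum of squares at every point, then $\delta(S)=o(1/S)$.*

*(c) Otherwise $\delta(S)=\Theta(1/S)$.*

The models in (a) and (b) have latent state $(y,u)$. The coordinate $y$ is the center of a normal chart and carries no noise. The offset $u$ is a fast Ornstein–Uhlenbeck process. As $u$ relaxes, the drift moves the chart to compensate, so $X$ has exactly the target drift. In a normal chart the covariance error is quadratic in $u$. For (b), the rotations in (2) cancel this quadratic term. Appendix 8.6 gives the proof.

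## 5 Related Work

**Latent SDEs.** Aït-Sahalia [1] characterizes the diffusions that a change of variables reduces to additive noise. Hasan et al. [8] use this condition to identify latent SDEs with injective decoders, and Wang et al. [19] study identifiability under additive latent noise. Tzen and Raginsky [18] show that additive noise can approximate a broad class of terminal laws. Our results concern whole paths and allow decoders that discard any number of coordinates.

**Riemannian submersions.** O'Neill's formula [15] shows that the base of an exact Riemannian submersion from flat space has sum-of-squares curvature; see also [3]. Gromoll and Walschap [7] classified these submersions, and Sperança and Weil [16] completed the proof. Lytchak and Wilking [13] study O'Neill's formula at low regularity. Lebedeva, Petrunin and Zolotov [11] characterize quotients of subsets of Hilbert space by lifting trees, and our lifted configurations are approximate versions of theirs. For maps between spaces of equal dimension, Maor and Shachar [14] quantify the distortion that curvature forces on small balls. Proposition 3.3 allows average error, arbitrary weights and fibers of any dimension.

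**Analytic tools.** Lemma 8.1 adapts the heat-semigroup argument of Ambrosio, Bruè and Trevisan [2]. We use it to control flows in the manner of Crippa and De Lellis [4]. Lemma 8.2 is a form of Föllmer's entropy approach to time reversal [6].

## 6 Examples

**Stochastic volatility.** For smooth $f>0$, consider
$$dY^{(1)}=f(Y^{(2)})\,d\bar W^{(1)},\qquad dY^{(2)}=d\bar W^{(2)}.$$
The Gaussian curvature is $-f\,(1/f)''$. A positive concave function on $\mathbb R$ is constant, so every nonconstant $f$ gives negative curvature somewhere, and Theorem 3.2 applies. The choice $f=\exp$ gives the hyperbolic plane.

For $f=2+\sin$, Theorem 4.1 gives $\delta(S)=\Theta(1/S)$. Yet the equation itself, with the identity decoder, is an exact noncommutative model of finite stiffness.

**Periodic covariances.** By Bochner's theorem, a nonnegatively curved torus is flat. So a periodic covariance either becomes constant after a change of variables or has $\delta(S)=\Theta(1/S)$.

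## 7 Discussion

Extra latent coordinates do not remove the restriction imposed by commutative noise. For a negatively curved target, accuracy must be paid for with stiffness. This gives a reason to keep noncommutative noise and to avoid Lévy areas in the solver instead, as in [5].

Our notion of error is sensitive to quadratic variation. The lower bounds do not address weak convergence of path laws, under which smooth random paths can approach a diffusion. We also do not know whether $\mathcal M$ can be dropped from the stiffness, or what the exact rate is in Theorem 4.1(b).

## References

[1] Y. Aït-Sahalia. Closed-form likelihood expansions for multivariate diffusions. *Ann. Statist.* 36, 2008.

[2] L. Ambrosio, E. Bruè, D. Trevisan. Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD(K,∞) spaces. *Adv. Math.* 339, 2018.

[3] R. Bettiol, R. Mendes. Strongly nonnegative curvature. *Math. Ann.* 368, 2017.

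[4] G. Crippa, C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.* 616, 2008.

[5] A. B. Cruzeiro, P. Malliavin, A. Thalmaier. Geometrization of Monte-Carlo numerical analysis of an elliptic operator: strong approximation. *C. R. Math.* 338, 2004.

[6] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer, 1985.

[7] D. Gromoll, G. Walschap. The metric fibrations of Euclidean space. *J. Differential Geom.* 57, 2001.

[8] A. Hasan, J. M. Pereira, S. Farsiu, V. Tarokh. Identifying latent stochastic differential equations. arXiv:2007.06075.

[9] R. Hermann. A sufficient condition that a mapping of Riemannian manifolds be a fibre bundle. *Proc. Amer. Math. Soc.* 11, 1960.

[10] H. Kunita. *Stochastic Flows and Jump-Diffusions*. Springer, 2019.

[11] N. Lebedeva, A. Petrunin, V. Zolotov. Bipolar comparison. arXiv:1711.09423.

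[12] X. Li, T.-K. L. Wong, R. T. Q. Chen, D. Duvenaud. Scalable gradients for stochastic differential equations. *AISTATS*, 2020.

[13] A. Lytchak, B. Wilking. Smoothness of submetries. arXiv:2411.15324.

[14] C. Maor, A. Shachar. On the role of curvature in the elastic energy of non-Euclidean thin bodies. *J. Elasticity* 134, 2019.

[15] B. O'Neill. The fundamental equations of a submersion. *Michigan Math. J.* 13, 1966.

[16] L. Sperança, S. Weil. Metric foliations on the Euclidean space. arXiv:1806.09580.

[17] E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton, 1970.

[18] B. Tzen, M. Raginsky. Theoretical guarantees for sampling and inference in generative models with latent diffusions. *COLT*, 2019.

[19] Y. Wang, W. Wang, H. Li, M. Gong, K. Zhang. Disentangling continuous-time latent dynamics: identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228.

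## 8 Appendix

### 8.1 Notation

Matrices and tensors carry the Hilbert–Schmidt norm. Tangent vectors of $(\Omega,g)$ carry the $g$-norm, and $d_g$, $\exp$ and $\log$ refer to $g$. We use two standard expansions. The first is
$$d_g(\exp_yv,\exp_yv')^2=|v-v'|^2-\tfrac13k_y(v,v')+O\big((|v|+|v'|)^5\big).\tag{3}$$
For the second, let $a_y(x)$ be the inverse metric in the normal chart $E_y(x)=\exp_y(a(y)^{1/2}x)$. Then
$$\langle P,a_y(x)P\rangle=|P|^2+\tfrac13k_y(P,x)+O(|P|^2|x|^3).\tag{4}$$
Both are locally uniform in $y$, and uniform under the assumptions of Section 4.

For a commutative model and a fixed $t$, let $\alpha_w$ be the time-one flow of $\sum_iw_i\sigma_i(\cdot,t)$. Commutativity gives $\alpha_{w+w'}=\alpha_w\circ\alpha_{w'}$. Hence $F_y(w)=\pi(\alpha_wy)$ satisfies
$$DF_y\,DF_y^\top=\hat a(\alpha_wy,t),\qquad\partial_i\partial_jF_y=(\sigma_i\sigma_j\pi)(\alpha_wy,t).\tag{5}$$

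### 8.2 Proof of Theorem 3.1

Suppose $\mathcal E=0$. Since $p_t>0$, continuity gives $\hat a=a\circ\pi$ everywhere. By (5), $F_y:\mathbb R^m\to(\mathbb R^n,g)$ is a Riemannian submersion. Its domain is complete, so it is a fiber bundle over $\mathbb R^n$ [9]. The base is simply connected, so the fibers are connected.

We now use the theorem of [7, 16]: up to a Euclidean motion, the fibers of a Riemannian submersion of $\mathbb R^{n+\ell}$ with connected $\ell$-dimensional fibers are the orbits of an action
$$s\cdot(v,w)=(\phi(s)v,\ w+s),$$
where $\phi:\mathbb R^\ell\to SO(n)$ is a representation. Write $\phi(s)=\exp(-\sum s_jA_j)$ with commuting skew-symmetric $A_j$. The orbits are then the fibers of $G$ in (2), so the base is isometric to $(\mathbb R^n,a_A^{-1})$.

Conversely, take $Z=Z_0+W$ and let the decoder be $G$ followed by the isometry.

For the last assertion, note that $|x|$ is 1-Lipschitz for $a_A^{-1}$, because $\langle x,A_jx\rangle=0$. If some $A_j\ne0$, the metric ball of radius $R$ about $0$ therefore has volume at most
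$$\int_{|x|\le R}(1+|A_jx|^2)^{-1/2}dx=o(R^n).$$
This is impossible when $a$ is bounded and uniformly elliptic, so all $A_j$ vanish. Conversely, a complete flat metric on $\mathbb R^n$ is isometric to the Euclidean one. ∎

### 8.3 A Dimension-Free Lipschitz Estimate

**Lemma 8.1.** *Let $\mu$ and $p$ be as in Proposition 3.3. Let $\Lambda$ be a $C^1$ map from $\mathbb R^m$ to a Euclidean space, with $|\Lambda|\le1$. There is a locally bounded measurable $q\ge0$ such that, for all $z,z'$,*
$$|\Lambda(z)-\Lambda(z')|\le(q(z)+q(z'))\,|z-z'|,$$
*and $\int q^2d\mu\le C\int(|D\Lambda|^2+|\nabla\log p|^2)\,d\mu$ for an absolute constant $C$.*

*Proof.* We may assume the last integral is finite. Put $u=\sqrt p\,(1,\Lambda)\in H^1\cap C^1$. Let $P_t$ be the heat semigroup generated by $\Delta$, and define
$$f_1=\Big(\int_0^\infty|\Delta P_su|^2ds\Big)^{1/2},\qquad f_2=\Big(\sup_tP_t|Du|^{3/2}\Big)^{2/3}.$$
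Plancherel's theorem gives $\|f_1\|_2^2=\frac12\|Du\|_2^2$. Stein's maximal theorem [17, Chapter III] bounds $\sup_tP_t$ on $L^{4/3}(\mathbb R^m)$ independently of $m$, so $\|f_2\|_2\le C\|Du\|_2$.

By Cauchy–Schwarz, $|P_tu-u|\le\sqrt t\,f_1$. If $|y-z|\le\sqrt t$, the ratio of the heat kernels centered at $y$ and $z$ has third moment at most $\exp(3/2)$ under the latter. Hölder's inequality then gives $|DP_tu(y)|\le2f_2(z)$. Taking $t=|z-z'|^2$ and $f=f_1+2f_2$, we obtain
$$|u(z)-u(z')|\le(f(z)+f(z'))\,|z-z'|.$$

If $p(z)\ge p(z')$, then $\sqrt{p(z)}\,|\Lambda(z)-\Lambda(z')|\le2|u(z)-u(z')|$. So $q=2f/\sqrt p$ satisfies both inequalities.

Finally, $|\Lambda(z)-\Lambda(z')|\le q'(z)|z-z'|$ holds with $q'(z)=2+\sup_{|y-z|\le1}|D\Lambda(y)|$. Replacing $q$ by $\min(q,q')$ preserves both inequalities and makes it locally bounded. ∎

### 8.4 Proof of Proposition 3.3

Suppose no constant works. Then there is a sequence of tuples $(m,p,F,r)$, whose index we suppress, such that
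$$\int(r^{-2}e+r^2q_0^2)\,d\mu=o(\rho),$$
where $\rho=\mu(F\in B)>0$ and $q_0=1+|\nabla\log p|+|D^2F|+|\Delta F|$. In particular $r\to0$. We show that the curvature is a sum of squares at some point of $B$. No constant below depends on the index.

**Step 1: the lifting operator.** Write $\hat a=DF\,DF^\top$. Fix a smooth cutoff $\chi$ with compact support in $\Omega\times\{\text{positive definite matrices}\}$ that equals $1$ near $\{(x,a(x)):x\in B\}$. Set
$$L=\chi(F,\hat a)\,DF^\top\hat a^{-1},\qquad\tilde F=\chi(F,\hat a)\,F.$$
Where the cutoff is nonzero, $|DF|^2=\operatorname{tr}\hat a\le C$ and $|D\hat a|\le C|D^2F|$. Hence $L$ and $\tilde F$ are bounded by $C$. Their derivatives, and the divergences of the columns of $L$, are bounded by $Cq_0$.

Lemma 8.1 gives a locally bounded $q\ge q_0$, with $\int q^2d\mu\le C\int q_0^2d\mu$, for which $L$ and $\tilde F$ satisfy the two-point inequality. Put
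$$\omega=r^{-2}e+r^2q^2,$$
and choose $\eta\to0$ so slowly that $\int\omega\,d\mu=o(\eta\rho)$.

Call a curve $\gamma:[0,1]\to\mathbb R^m$ *good* if $\int_0^1\omega(\gamma_s)\,ds\le\eta$. Along a good curve,
$$\int_0^1e\,ds\le\eta r^2,\qquad\int_0^1rq\,ds\le\sqrt\eta.\tag{6}$$

**Step 2: routes.** For $P\in\mathbb Q^n$ let $x_P=E_x(rP)$. A *marked point* is a function of $(x,r)$ obtained from the $x_P$ by finitely many operations $(y,y')\mapsto\exp_y(t\log_yy')$ with $t\in\mathbb Q$. It is smooth for $x$ near $B$ and $r$ small, and it equals $x$ at $r=0$.

A *route* $c$ is a broken geodesic that starts at $x$ and visits finitely many marked points. It is parametrized by $[0,1]$, with equal time on each leg. There are countably many routes. From now on, constants and $o(\cdot)$ terms may depend on the finitely many routes involved.

For a fixed route, the map $x\mapsto c_s(x,r)$ is $O(r)$-close to the identity in $C^1$, and its $s$-derivative is $O(r)$ in $C^1$. Multiply the displacement by a fixed cutoff equal to $1$ on $B$. For small $r$ this gives an isotopy of $\mathbb R^n$ whose velocity field satisfies $|V_s|+|DV_s|\le Cr$.

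Let $\varphi^c_s$ be the flow of $U_s=L\,V_s(\tilde F)$ on $\mathbb R^m$. By Step 1,
$$\begin{gathered}|U_s|\le Cr,\qquad|DU_s|+|\operatorname{div}U_s|\le Crq,\\ |U_s(z)-U_s(z')|\le Cr\,(q(z)+q(z'))\,|z-z'|.\end{gathered}\tag{7}$$
To each starting point $z$ we attach the *trajectories* $s\mapsto\varphi^c_s(z)$ and the *chords* $s\mapsto(1-s)\varphi_1^c(z)+s\varphi_1^{c'}(z)$. All of them have speed $O(r)$.

**Step 3: most starting points are good.** Fix finitely many routes. We claim that all their trajectories and chords are good for $z$ outside a set of measure $o(\rho)$.

Let $\gamma_s(z)$ be one of these curves. For a measurable set $\mathcal G$ of starting points, put
$$\mathcal G_s=\Big\{z\in\mathcal G:\int_0^s\omega(\gamma_{s'}(z))\,ds'\le\eta\Big\}.$$
Suppose that, for every $s$,
$$\gamma_s\text{ is injective on }\mathcal G_s,\qquad p(\gamma_s)\det D\gamma_s\ge p/2\ \text{ on }\mathcal G_s.\tag{8}$$
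The area formula gives $\int_{\mathcal G_s}\omega(\gamma_s)\,d\mu\le2\int\omega\,d\mu$. Integrating over $s$ yields
$$\int_{\mathcal G}\min\Big\{\eta,\int_0^1\omega(\gamma_s)\,ds\Big\}d\mu\le2\int\omega\,d\mu=o(\eta\rho).$$
So the curve is good outside a subset of $\mathcal G$ of measure $o(\rho)$. It remains to check (8).

For a trajectory, take $\mathcal G=\mathbb R^m$. Flows are injective. By (6) and (7), $\log(p(\gamma_s)\det D\gamma_s)$ differs from $\log p$ by $O(\sqrt\eta)$ on $\mathcal G_s$.

For a chord, let $\mathcal G$ be the set where all the chosen trajectories are good. For $z,z'\in\mathcal G$, Grönwall's inequality and (7) give
$$|\varphi_1^c(z)-\varphi_1^c(z')-(z-z')|\le C\sqrt\eta\,|z-z'|.$$
This bound passes to convex combinations, so $\gamma_s$ is injective on $\mathcal G$.

Next, $N_s=D\varphi_s^c-I$ solves $\dot N=DU+DU\,N$. On $\mathcal G$ this gives first $|N_s|\le C\sqrt\eta$ and then $|\operatorname{tr}N_s|\le C\sqrt\eta$. Both bounds pass to convex combinations. In every dimension,
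$$|\log\det(I+N)-\operatorname{tr}N|\le|N|^2\qquad\text{when }|N|\le\tfrac12.$$
Hence $\det D\gamma_s=1+O(\sqrt\eta)$. Integrating $\nabla\log p$ along the first trajectory and then along the chord gives $p(\gamma_s)/p=1+O(\sqrt\eta)$ on $\mathcal G_s$. This proves (8).

**Step 4: three metric facts.** By Step 3 and a diagonal argument, we can choose points $z$ with $x:=F(z)\in B$ such that each trajectory and each chord is eventually good.

The constant route gives $e(z)=o(1)$. By (6), $DF$ changes by $o(1)$ along each curve, and so $F$ changes by $O(r)$. Therefore $\chi=1$ and $e=|\hat a-a(F)|$ along each curve.

Since $DF\,L=I$ there, $F$ maps each trajectory to its route, and the trajectory solves $\dot\gamma=L(\gamma)\dot c$. By uniqueness for this equation, extending a route extends its lift, and retracing a leg retraces its lift.

Write $z_c=\varphi_1^c(z)$, and write $cy$ for the route $c$ extended to a marked point $y$. We claim:

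- **(A)** $|z_c-z_{c'}|^2\ge d_g(F(z_c),F(z_{c'}))^2-o(r^4)$.
- **(B)** If $c'=cy$, equality holds in (A) up to $o(r^4)$.
- **(C)** If $c$ and $c'$ end at the same marked point, then $z_{cy}-z_{c'y}=z_c-z_{c'}+o(|z_c-z_{c'}|)$.

Along a chord, $F$ stretches lengths by a factor of at most $1+Ce$, so (6) gives (A). Along a trajectory, $L$ stretches lengths by a factor of at most $1+Ce$, which gives the reverse inequality needed for (B). For (C), apply Grönwall's inequality to the two lifts of the common last leg, using (6) and the two-point inequality for $L$.

**Step 5: lifted legs are asymptotically linear.** Let $c$ end at $y$. For $v=\log_yy'$ with $y'$ marked, put $\xi_c(v)=z_{cy'}-z_c$. Such vectors $v$ are $O(r)$, and their rational multiples have the same form. By (A), (B) and (3),
$$\langle\xi_c(v),\xi_c(v')\rangle\le\langle v,v'\rangle+\tfrac16k_y(v,v')+o(r^4).$$
So for fixed weights $\lambda_i\ge0$,
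$$\Big|\sum_i\lambda_i\xi_c(v_i)\Big|^2\le\Big|\sum_i\lambda_iv_i\Big|^2+\frac16\sum_{i,j}\lambda_i\lambda_jk_y(v_i,v_j)+o(r^4).\tag{9}$$

For rational $t>0$, apply (9) to the vectors $v,-tv$ with weights $t,1$. This gives $\xi_c(-tv)=-t\xi_c(v)+o(r^2)$. Using this twice,
$$\xi_c(tv)=t\,\xi_c(v)+o(r^2)\qquad\text{for every }t\in\mathbb Q.\tag{10}$$

We next show that, for fixed real $\lambda_i$,
$$\sum_i\lambda_iv_i=O(r^3)\quad\Longrightarrow\quad\sum_i\lambda_i\xi_c(v_i)=o(r^2).\tag{11}$$
By (10) we may change signs and assume $\lambda_i\ge0$. Apply (9) to the vectors $tv_i$. Since $k_y$ is quartic,
$$t\,\Big|\sum_i\lambda_i\xi_c(v_i)\Big|\le Ct^2r^2+o(r^2),$$
with $C$ independent of $t$. Divide by $tr^2$, take the upper limit along the sequence, and let $t\downarrow0$. This proves (11).

**Step 6: the curvature is a sum of squares.** Let $z_P$ and $z_{PQ}$ be the lifted ends of the routes $x\to x_P$ and $x\to x_P\to x_Q$. Define the gap
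$$H(P,Q)=z_{PQ}-z_Q .$$

*Length of the gap.* Let $c$ be the second route and $v=\log_{x_Q}x_P$. Retracing the last leg gives $z_P-z_Q=\xi_c(v)+H$. Apply (A) to the routes $c\,\exp_{x_Q}(tv)$ and $x\to x_Q$, and subtract (B). The result is
$$2\langle\xi_c(tv),H\rangle+|H|^2\ge-o(r^4).$$
Using (10) with both signs of $t$,
$$|\langle\xi_c(v),H\rangle|\le\frac{|H|^2}{2|t|}+o(r^2)|H|+o(r^4).$$
Since $|t|$ can be arbitrarily large, $\langle\xi_c(v),H\rangle=o(|H|^2+r^4)$. Therefore
$$|z_P-z_Q|^2=d_g(x_P,x_Q)^2+(1+o(1))\,|H(P,Q)|^2+o(r^4).\tag{12}$$

Sum (12) over the four pairs $(\pm P,\pm Q)$. By (10), both $z_P+z_{-P}-2z$ and $z_Q+z_{-Q}-2z$ are $o(r^2)$. Together with (B), this shows that the left sides sum to $4r^2(|P|^2+|Q|^2)+o(r^4)$. By (3),
$$\sum_{\pm,\pm}(1+o(1))\,|H(\pm P,\pm Q)|^2=\tfrac43r^4k_x(P,Q)+o(r^4).\tag{13}$$
In particular $H=O(r^2)$.

*Bilinearity of the gap.* In the normal chart at $x$ we have $\log_{x_P}x_Q=r(Q-P)+O(r^3)$. By (11), both $z_{PQ}$ and $z_Q$ are affine in $Q$ up to $o(r^2)$. Retracing gives $H(P,0)=0$, so $H$ is linear in $Q$ up to $o(r^2)$.

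Now extend the two routes ending at $x_Q$ by the leg to $x_P$. Their lifted ends become $z_P$ and $z_{QP}$, so (C) gives $H(Q,P)=-H(P,Q)+o(r^2)$. Consequently, for the standard basis $\mathbf e_i$,
$$H(P,Q)=\sum_{i<j}(P_iQ_j-P_jQ_i)\,H(\mathbf e_i,\mathbf e_j)+o(r^2).$$
Equation (13) becomes
$$k_x(P,Q)=3\,\Big|\sum_{i<j}(P_iQ_j-P_jQ_i)\,r^{-2}H(\mathbf e_i,\mathbf e_j)\Big|^2+o(1).$$

Pass to a subsequence along which $x\to x_\infty\in B$ and the Gram matrix of the bounded vectors $r^{-2}H(\mathbf e_i,\mathbf e_j)$ converges. Then $k_{x_\infty}(P,Q)$ equals a positive semidefinite quadratic form in $P\wedge Q$. This holds for rational $P,Q$, and hence for all $P,Q$. It contradicts the choice of $B$. ∎

### 8.5 Proof of Theorem 3.2

Put $s_i=\operatorname{div}(p_t\sigma_i)/p_t$ and $J_t=\sum_i\mathbb E\,s_i(Z_t,t)^2$.

**Lemma 8.2.** $\int_0^TJ_t\,dt\le2\mathcal I$.

*Proof.* Take $\psi\in C_c^\infty(\mathbb R^d\times[0,T];\mathbb R^m)$ and a uniform grid $t_k$ with step $\Delta t$. Write $\psi^k=\psi(\Psi_{t_k,T}(Z_T),t_k)$ and $\Delta W_k=W_{t_{k+1}}-W_{t_k}$. Consider the following function of $(Z_T,W)$:
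$$\Xi=\sum_k\Big(\psi^{k+1}\cdot\Delta W_k-\tfrac12|\psi^{k+1}|^2\Delta t\Big).$$
Under the product of the laws of $Z_T$ and $W$, the mean of $\exp\Xi$ is $1$. To see this, integrate out the increments of $W$ in chronological order. The Donsker–Varadhan inequality then gives $\mathbb E\,\Xi\le\mathcal I$ under the true joint law.

Under that law, $\psi^k=\psi(Z_{t_k},t_k)$ is independent of $\Delta W_k$. Itô's formula gives
$$\mathbb E[\psi^{k+1}\cdot\Delta W_k]=\mathbb E\int_{t_k}^{t_{k+1}}\sum_i(\sigma_i\psi_i)(Z_t,t)\,dt+O(\Delta t^{3/2}).$$
Refine the grid and integrate by parts in space to obtain
$$\mathbb E\int_0^T\big(-s\cdot\psi-\tfrac12|\psi|^2\big)(Z_t,t)\,dt\le\mathcal I.$$
The supremum of the left side over $\psi$ is $\frac12\int_0^TJ_t\,dt$. ∎

Now fix $t$ with $J_t<\infty$. Let $\zeta\sim N(0,R^2I_m)$ be independent of $Z_t$, with density $\nu_R$, and put $\tilde Z=\alpha_{-\zeta}Z_t$. The pair $(\tilde Z,\zeta)$ has density
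$$\nu_R(w)\,p_t(\alpha_wy)\det\nabla\alpha_w(y).$$
By the group property, its logarithmic derivative in $w_i$ is $s_i(\alpha_wy,t)-w_i/R^2$.

So for almost every $y$, the conditional law $\mu_y$ of $\zeta$ given $\tilde Z=y$ has a positive $C^1$ density. Since $\zeta$ is independent of $Z_t=\alpha_\zeta\tilde Z$, the Fisher information of $\mu_y$ has mean $J_t+m/R^2$.

Apply Proposition 3.3 to $\mu_y$ and $F_y$, and average over $y$ using (5). Let $R\to\infty$ and integrate over $t$. By Lemma 8.2,
$$\tau\le C\big(r^{-2}\mathcal E+r^2(T+2\mathcal I+\mathcal M)\big)\qquad\text{for all }r>0.$$
Taking the infimum over $r$ proves the theorem. ∎

### 8.6 Proof of Theorem 4.1

**Choice of rotations.** For (a), take $\ell=0$ and $\varepsilon=1$. For (b), take $\ell=n(n-1)/2$ and any $\varepsilon>0$. In both cases there are skew-symmetric $A_1(y),\dots,A_\ell(y)$, bounded with all their derivatives, such that
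$$\Big|\tfrac13k_y(P,x)-\sum_j\langle P,A_j(y)x\rangle^2\Big|\le C\varepsilon|P|^2|x|^2.\tag{14}$$
Here and below, $C$ does not depend on $\varepsilon$, while $C_\varepsilon$ may.

In case (a), inequality (14) says that the curvature is bounded. In case (b), choose positive semidefinite forms on $\Lambda^2\mathbb R^n$ that represent $k_y/3$ at the points of a grid of mesh $\varepsilon$. Their traces are uniformly bounded. Interpolate them with a smooth partition of unity made of translates of one bump function, add $\varepsilon I$, and take the matrix square root. Its rows, read as skew-symmetric matrices, are the $A_j(y)$.

**The decoder.** Let $m=n+\ell$, and let $G_y$ be the map (2) built from the $A_j(y)$, which need not commute. Its $v$-derivative is orthogonal, and $\partial_{w_j}G_y=A_jG_y+O(|u|^2)$ near $u=(v,w)=0$. Hence
$$DG_y\,DG_y^\top=a_{A(y)}(G_y)+O(|u|^3).$$
Define
$$\pi(y,u)=E_y\big(G_y(\theta(u))\big),$$
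where $\theta:\mathbb R^m\to\mathbb R^m$ is smooth, compactly supported and equal to the identity near $0$. Since $\pi(y,0)=y$, we can take $\sup|\theta|$ so small that $|D_y\pi-I|\le\frac12$. Then $\pi(\cdot,u)$ is a diffeomorphism, and $\pi-y$ is bounded with all its derivatives. By (4) and (14), $\hat a=D_u\pi\,D_u\pi^\top$ satisfies
$$|\hat a-a(\pi)|\le C\varepsilon|u|^2+C_\varepsilon|u|^3\tag{15}$$
for small $u$. Enlarging $C_\varepsilon$ makes (15) hold for all $u$.

**The dynamics.** For $K\ge1$, let $Z=(y,u)$ solve
$$du=-Ku\,dt+dW,\qquad dy=(D_y\pi)^{-1}\Big[\beta(\pi)+K(D_u\pi)u-\tfrac12\Delta_u\pi\Big]dt.$$
The drift has bounded derivatives because $D_u\pi$ vanishes for large $u$. Draw $u_0\sim N(0,I/(2K))$ independently of $Y_0$, and define $y_0$ by $\pi(y_0,u_0)=Y_0$. Then $u$ is stationary, and $Z_0$ is regular with density at most $CK^{m/2}$. Itô's formula gives
$$dX=\beta(X)\,dt+D_u\pi\,dW,\qquad X_0=Y_0.$$

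**The error.** Write $D_u\pi=\hat a^{1/2}O$ measurably, with $OO^\top=I_n$. Drive $Y$ by the Brownian motion $\bar W=\int O\,dW$. Uniform ellipticity gives $|\hat a^{1/2}-a(X)^{1/2}|\le C|\hat a-a(X)|$. The inequalities of Doob and Grönwall, together with (15), yield
$$\operatorname{dist}(X,Y)\le C\Big(\mathbb E\int_0^T|\hat a-a(X)|^2dt\Big)^{1/2}\le C\varepsilon K^{-1}+C_\varepsilon K^{-3/2}.$$

**The stiffness.** The second derivatives of $\pi$ are bounded, so $\mathcal M\le C_\varepsilon$. The latent drift has divergence $-mK$ up to an error of at most $C_\varepsilon(1+K|u|)$. Since the noise is additive, the last term of (1) is at most $mKT+C_\varepsilon\sqrt K$.

The second moment of $Z_T$ is bounded uniformly in $K$, because $y-X$ is bounded. With the density bound on $Z_0$, this gives $h(Z_T)-h(Z_0)\le C_\varepsilon+\frac m2\log K$. Thus
$$\mathcal S\le mKT+C_\varepsilon\sqrt K.$$
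Taking $K=S/(2mT)$ gives $\limsup_{S\to\infty}S\,\delta(S)\le C\varepsilon$. This proves (a), and letting $\varepsilon\downarrow0$ proves (b).

**The lower bound.** In case (c), take $\Omega=\mathbb R^n$ and a ball $B$ as in Theorem 3.2. Consider a commutative model with $\mathcal S\le S$ and any joint realization with $Y$. Put
$$\kappa^2=\mathbb E\Big[\sup_t|X_t-Y_t|^2+\int_0^T\vartheta_t^2\,dt\Big],\qquad\vartheta_t^2=\frac{d}{dt}\operatorname{tr}\langle X-Y\rangle_t .$$
Cauchy–Schwarz for covariations gives $|\hat a(Z_t,t)-a(Y_t)|\le C(\vartheta_t+\vartheta_t^2)$. Since $a$ is Lipschitz and the integrand of $\mathcal E$ is capped at $1$, it follows that $\mathcal E\le C\kappa$.

Choose a nonzero Lipschitz function $f$ with $0\le f\le\mathbf 1_B$. Then
$$\tau\ge\mathbb E\int_0^Tf(Y_t)\,dt-C\kappa.$$
The expectation is a positive constant, because $Y_t$ has a positive density. So either $\kappa$ exceeds a fixed positive constant, or $\tau$ does and Theorem 3.2 gives $\kappa\ge c/(T+S)$. Together with (a), this proves (c). ∎
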